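# One-Bit Average Consensus Over Arbitrary Strongly Connected Digraphs With a Nearly Optimal Worst-Case Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average consensus over a fixed, strongly connected, possibly unbalanced digraph is studied when each agent broadcasts one bit per iteration, along the edge directions only. Agents are deterministic, anonymous and synchronous. Each knows its out-degree and can tell its incoming links apart; local memory and computation are unrestricted. We give a single algorithm whose error after $k$ iterations on any such $N$-node digraph is $2^{-\Omega(k/\log^2N)}$, following a transient polynomial in $N$ and in the logarithm of the input magnitude. The exponent does not depend on the spectral gap, the diameter or the imbalance, and in the worst case over digraphs it is optimal up to a factor $O(\log^2N)$. The main tool is a distributed solver for the Laplacian of any strongly connected, weight-balanced $n$-node digraph known to its nodes. It uses only the edges of that digraph, and each node broadcasts $O(\log^2n)$ bits per bit of accuracy, plus a polynomial overhead, whatever the weights. We also show that deterministic anonymous averaging implicitly solves such a system.

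## I. Introduction

An agent with one incoming link, carrying one bit per iteration, can learn at most one binary digit of the network average per iteration. This paper asks how closely that limit can be approached when links are one-way and agents have neither identifiers nor knowledge of the network.

Lee, Michelusi and Scutari [1], [2] showed that finite-rate simplex broadcasts suffice to balance a digraph and to reach the exact average. Their rates are sublinear, and the imbalance bound $O(1/k)$ of [1] has a constant exceeding $N^{2N}$. It was left unclear how much of this slowness is due to the communication model. We show that, asymptotically, very little of it is: $O(\log^2N)$ iterations per digit suffice on every strongly connected digraph.

### A. Related works

**Quantized average consensus.** Zooming quantizers give geometric convergence [3], with one bit per link on undirected graphs [4]. A recent scheme [5] treats unbalanced digraphs with a fixed number of bits, given a diameter bound and suitably chosen gains. These methods quantize a linear iteration, and their exponents are tied to its spectral gap. The gap of the usual iterations is polynomially small on a ring and can be exponentially small on unbalanced digraphs.

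**Anonymous networks.** With identifiers, pipelined summation along spanning trees gives a constant exponent. Private random bits can supply identifiers, at the price of a failure probability. Deterministic anonymous agents cannot in general construct such trees [6]. They can learn a quotient of the network [7] and, knowing their out-degrees, the frequency of each input value [8]. Recent advances cover directed dynamic networks [9] and one-bit messages [10]. However, an agent with one incoming link needs about $N\ell$ iterations to learn $N$ distinct $\ell$-bit values, for large $\ell$. This route therefore gives an exponent of order at most $1/N$. To our knowledge, no better worst-case exponent was known in our model.

**Laplacian solvers.** Directed Laplacian systems admit nearly linear-time centralized solvers [11], [12]. The distributed solvers [13], [14] treat undirected graphs with two-way links. They minimize rounds without assuming that the graph is known, so their bounds are not directly comparable with our bound on bits.

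### B. Summary of the main contribution

The first result (Theorem III.1) is a solver for balanced Laplacian systems with known weights. It obtains $\ell$ bits of accuracy while each node broadcasts $O((\ell+n^3)\log^2n)$ bits. Its proof has three parts.

1. We eliminate nearly independent sets of nodes, as in [15], [12], and estimate the triangular factors by random walks, an idea of Qian and Sapatnekar [16]. Both factors can be applied along the edge directions. A norm weighted by elimination level shows that $O(n)$ walks reduce the error by a constant factor.
2. Sampling or adding terminals is a known way to shorten and decongest walks [17], [13]. We combine it with Blackwell's approachability argument [18], so that every node carries $O(\log n)$ messages per error reduction in the long run.
3. Each message is reduced to $O(\log n)$ bits, independently of the weights. For this we aggregate over components formed by heavy edges, and use modular quantization as in [19].

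The second result (Theorem IV.1) is the consensus algorithm. Agents compute a candidate average as if indistinguishable agents had equal inputs. They then use the solver to certify the candidate by local tests. A failed test distinguishes some agents, so failures occur fewer than $N$ times per epoch.

The results concern communication only. The constants and the transient are large, and we do not bound the local computation needed to find the solver.

Section II gives the background. Sections III and IV present the two algorithms. Section V proves two converse statements, and Section VI concludes.

## II. Notation and Background

### A. Notation

Logarithms are in base 2, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Vectors are identified with functions on nodes. For a set $X$, its indicator is $\mathbf 1_X$, and $r(X)=\sum_{i\in X}r_i$. The entrywise positive part of $x$ is $x_+$.

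### B. Basic graph-related definitions

The digraph $\mathcal G=(\mathcal V,\mathcal E)$ is fixed and strongly connected, with at least two nodes and no self-loops. An edge $(j,i)$ means that $i$ hears $j$. The in- and out-neighbors of $i$ form the sets $\mathcal N_i^-$ and $\mathcal N_i^+$, and $d_i^+=|\mathcal N_i^+|$.

**Definition II.1 (Anonymous one-bit algorithm).** All agents start together and follow the same deterministic rule. Agent $i$ initially knows only $y_i(0)\in\mathbb R$, $d_i^+$, and an arbitrary numbering of its incoming links. At each iteration it broadcasts one bit and receives one bit on each incoming link. It maintains an estimate $y_i(k)$ of the average $\bar y$ of the initial values.

**Definition II.2 (Scheduled protocol).** A scheduled protocol for a known digraph is a fixed sequence of steps. In each step a designated node broadcasts one bit, which is a function of its input and of the bits it has heard. The *load* is the largest number of steps assigned to one node.

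**Definition II.3 (Balanced weights).** Let $a_{ij}>0$ for $(j,i)\in\mathcal E$, and $a_{ij}=0$ otherwise. The weights are *balanced* if $s_i:=\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. In that case we set
$$(Lf)_i=\sum_ja_{ij}(f_i-f_j),\qquad \|f\|_L^2=f^TLf=\tfrac12\sum_{i,j}a_{ij}(f_i-f_j)^2 .$$

The kernel of $L$ consists of the constants, and its range consists of the zero-sum vectors.

The *forward walk* moves from $j$ to $i$ with probability $a_{ij}/s_j$. The *backward walk* moves from $i$ to $j$ with probability $a_{ij}/s_i$. Both have stationary measure $s$. They are denoted by the signs $+$ and $-$, respectively.

Let $C\subseteq\mathcal V$, $|C|\ge2$ and $v\in C$. Let $\varphi_v(i)$, respectively $\psi_v(i)$, be the probability that the forward, respectively backward, walk from $i$ first meets $C$ at $v$, time zero included. Let $p_C^\pm(v,u)$ be the probability that the walk from $v$ first meets $C\setminus\{v\}$ at $u$. Put
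$$S(u,v)=\varphi_u^TL\psi_v,\qquad \kappa_v=S(v,v),\qquad \|f\|_C^2=\sum_{u,v\in C}f_uS(u,v)f_v .$$
The matrix $S$ is the Schur complement of $L$ onto $C$. We need the following standard facts.

**Lemma II.4.** Let $n=|\mathcal V|$.

(i) For $u\ne v$, $-S(u,v)=\kappa_vp_C^+(v,u)=\kappa_up_C^-(u,v)$. Moreover $\kappa_v>0$ and $2\|f\|_C^2=\sum_{v,u}\kappa_vp_C^\pm(v,u)(f_u-f_v)^2$.

(ii) If $f$ is harmonic outside $C$ for either walk, then $\|f\|_C=\|f\|_L$. In particular, $\|\varphi_v\|_L^2=\|\psi_v\|_L^2=\kappa_v$.

(iii) $\|f\|_C^2\le n\|f\|_L^2$ for every $f$.

*Proof.* The vectors $L\psi_v$ and $L^T\varphi_u$ vanish outside $C$, so $S(u,v)=(L\psi_v)_u=(L^T\varphi_u)_v$. Expanding $f$ in the $\psi_v$ or the $\varphi_v$ gives (ii), and hence $\kappa_v>0$.

For $u\ne v$, the same identity shows that $-S(u,v)/s_v$ is the probability that the forward walk from $v$ makes its first return to $C$ at $u$. Likewise, $-S(u,v)/s_u$ is the probability that the backward walk from $u$ makes its first return at $v$. The rows and columns of $S$ sum to zero because $\sum_v\varphi_v=\sum_v\psi_v=\mathbf 1$. This gives (i).

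For (iii), $2\|f\|_C^2$ is the sum over $v\in C$ of $s_v$ times the expected squared change of $f$ along a forward excursion from $v$ back to $C$. By loop erasure and Cauchy–Schwarz, the squared change is at most $n$ times the sum of the squared increments. By the cycle formula for stationary measures, these weighted excursions leave each node $j$ an expected $s_j$ times. The total is at most $2n\|f\|_L^2$. ∎

## III. Distributed Limited Rate Laplacian Solver

In this section the digraph has $n$ nodes and balanced weights known to all. Node $i$ holds $b_i$, where $b=Lh^*$, and maintains an estimate $h_i$, initially zero.

The solver repeats the *sweep* in Algorithm 1. Each sweep uses the following data, which are independent of $b$.

- Nested sets $\mathcal V=C_0\supseteq\dots\supseteq C_J=\{o\}$. The nodes of $F_j=C_j\setminus C_{j+1}$ have *level* $\operatorname{lev}(v)=j$, and $o$ has level $J$.
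- For each $v\in F_j$, a number $\kappa_v>0$ and a *territory* $X_v$. The territory induces a strongly connected subgraph and satisfies $X_v\cap C_j=\{v\}$. Territories of the same level are disjoint.
- For each $v\in F_j$, some directed *forward paths* from $v$ to $C_{j+1}$, and some directed *backward paths* from $C_{j+1}$ to $v$.

We write $f(v^+)$ and $f(v^-)$ for the average of $f$ over the far ends of the forward and backward paths of $v$.

> **Algorithm 1: One sweep, with tolerance $\zeta$**
>
> **(S.1)** Each node sets $r_i=b_i-(Lh)_i$ and $g_i=0$.
>
> **(S.2)** For $j=0,\dots,J-1$, each $v\in F_j$ obtains
> $$\tau_v=r(X_v)+\delta_v,\qquad |\delta_v|\le\zeta\sqrt{\kappa_v}.$$
> It subtracts $\tau_v$ from $r_v$. The far ends of its forward paths add equal shares of $\tau_v$ to their entries of $r$.
>
> **(S.3)** For $j=J-1,\dots,0$, each $v\in F_j$ obtains
> $$\eta_v=\tau_v/\kappa_v+g(v^-)-g_v+\delta'_v,\qquad |\delta'_v|\le\zeta/\sqrt{\kappa_v}.$$
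> Every $i\in X_v$ adds $\eta_v$ to $g_i$ and broadcasts $\eta_v$.
>
> **(S.4)** Set $h\leftarrow h+g$.

Here $\delta_v$ and $\delta_v'$ are quantization errors. Step (S.2) is a mass-preserving transfer, like the balance transfer of [1], but it moves mass along entire paths toward fewer and fewer nodes. Step (S.3) sends corrections back to the lower levels.

**Theorem III.1.** For every strongly connected digraph on $n\ge2$ nodes, all balanced weights, and every integer $\ell\ge1$, there is a deterministic scheduled protocol with the following properties.

(a) *Accuracy:* if $b=Lh^*$ and $\|h^*\|_L\le1$, the output satisfies $\|h-h^*\|_L\le2^{-\ell}$.

(b) *Rate:* the load is $O((\ell+n^3)\log^2n)$.

(c) *Public output:* $h_i$ is a fixed function of the bits broadcast by node $i$.

The theorem also applies to the Poisson equation of any irreducible Markov chain, provided that $i$ hears $j$ whenever the chain can move from $i$ to $j$. Indeed, multiplying each row by its stationary probability yields balanced weights.

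### A. Proof of Theorem III.1

Fix a probability vector $\omega$ on $\mathcal V$. Steps 1–4 construct a sequence of sweeps whose $\omega$-average communication is small. Step 5 varies $\omega$.

**Step 1: the levels.** A *cluster* is a strongly connected component of the subgraph of edges of weight at least $\beta$, for some $\beta>0$. Clusters are nested or disjoint, and they include $\mathcal V$ and all singletons. Order the nodes so that every cluster is an interval. Let $\rho=511/512$.

**Lemma III.2.** There are nested sets $C_j$ as above and integers $n_0=n,\dots,n_J=1$, with $n_{j+1}\le\rho n_j$ and $|F_j|\le n_j$, such that:

(i) either walk from $v\in F_j$ meets $F_j\setminus\{v\}$ before $C_{j+1}$ with probability at most $1/8$;

(ii) the set of nodes it visits before meeting $C_{j+1}$ has expected $\omega$-mass $O(1/n_j)$;

(iii) between any two nodes of $F_j$, in the chosen order, lies a node of $C_{j+1}$.

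*Proof.* Given a set $B$ of size $q\ge2$, we construct a nonempty $B'$ with $|B'|\le\rho q$ such that (i)–(iii) hold with $(B\setminus B',B',q)$ in place of $(F_j,C_{j+1},n_j)$. If $q<512$, delete any one element of $B$.

Otherwise, take every second element of $B$, starting with the first, and mark each of these independently with probability $1/32$. Conditionally on $v$ being marked, the sum
$$\sum_{u\text{ marked}}\big(p_B^+(v,u)+p_B^-(v,u)\big)$$
has mean at most $1/16$. It is therefore at most $1/8$ with probability at least $1/2$. So for some marking, the marked nodes with this property form a set $D$ of size at least $q/128$.

Next draw a set $R$ by taking $t=\lfloor q/512\rfloor$ independent samples from $\omega$. For a fixed trajectory, the expected $\omega$-mass visited before $R$ is the probability that one further sample is visited strictly before all $t$ others. By symmetry this is at most $1/(t+1)\le512/q$.

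Let $\mu_v$ be the expected mass visited before $R$, summed over the two walks from $v$. We can fix $R$ so that $\sum_{v\in D}\mu_v\le2^{10}$. Then $D'=\{v\in D:\mu_v>2^{19}/q\}$ has at most $q/512$ elements. The set
$$B'=(B\setminus D)\cup D'\cup R$$
has size at most $q-q/256$ and has the three properties.

Iterate from $B_0=\mathcal V$ until a singleton $B_J$ remains. Put $n_j=|B_j|$ and $C_j=\bigcup_{i\ge j}B_i$. Then $F_j\subseteq B_j\setminus B_{j+1}$ and $C_{j+1}\supseteq B_{j+1}$, and (i)–(iii) are preserved under these inclusions. ∎

In particular, $J=O(\log n)$. From now on, for $v\in F_j$, the quantities $\varphi_v,\psi_v,\kappa_v$ refer to $C=C_j$. Let $Z_v^\pm$ be the node at which the walk from $v$ first meets $C_{j+1}$.

**Lemma III.3.** For every $f$ and either sign,
$$\sum_{v\in F_j}\kappa_v\,\mathbb E\big(f(Z_v^\pm)-f_v\big)^2\le8\|f\|_{C_j}^2. \tag{1}$$

*Proof.* Call the left side $\alpha^2$. Split each increment at the first node met in $C_j\setminus\{v\}$. The first parts have total weighted second moment $2\|f\|_{C_j}^2$. The second part vanishes unless that node is some $x\in F_j$. By Lemmas II.4(i) and III.2(i),
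$$\sum_{v\in F_j}\kappa_vp_{C_j}^\pm(v,x)=\kappa_x\sum_{v\in F_j}p_{C_j}^\mp(x,v)\le\kappa_x/8 .$$
The strong Markov property and Minkowski's inequality give $\alpha\le\sqrt2\|f\|_{C_j}+\alpha/\sqrt8$, which implies (1). ∎

**Step 2: territories and norms.** Let $\Phi$ and $\Psi$ have columns $\varphi_v$ and $\psi_v$ for $v\ne o$, and let $K=\operatorname{diag}(\kappa_v)$. By the Markov property and the boundary values of these functions,
$$\varphi_x(v)-\mathbb E\varphi_x(Z_v^+)=\psi_x(v)-\mathbb E\psi_x(Z_v^-)=\mathbf 1_{\{x\}}(v). \tag{2}$$
Define $(\nabla f)_v=f_v-\mathbb Ef(Z_v^-)$ for $v\ne o$. Then (2) gives $f=f_o\mathbf 1+\Psi\nabla f$. With $\theta=\rho^{-1/2}$, put
$$|u|^2=\sum_j\theta^j\sum_{v\in F_j}\kappa_vu_v^2,\qquad \|f\|_*=|\nabla f| .$$
Note that $\theta^J\le\sqrt n$.

The matrix $\Phi^TL\Psi$ is block diagonal by levels. Indeed, if $\operatorname{lev}(v)<\operatorname{lev}(x)$, then $\varphi_v$ vanishes on the support of $L\psi_x$, and $\psi_v$ vanishes on the support of $L^T\varphi_x$. The diagonal of this matrix is $K$. By Lemma III.2(i), the off-diagonal entries in row $v$ have absolute sum at most $\kappa_v/8$, and so do those in column $v$. The Schur test on each block gives
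$$|K^{-1}\Phi^TLf-\nabla f|\le\tfrac18\|f\|_* , \tag{3}$$
and, together with Lemma II.4(ii),
$$\Big\|\sum_{x\in F_i}\gamma_x\psi_x\Big\|_L^2\le2\sum_{x\in F_i}\kappa_x\gamma_x^2\qquad\text{for all }\gamma. \tag{4}$$

By Lemma III.2(iii), every cluster has a unique node of highest level, its *leader*. For $v\ne o$, let $X_v$ be the largest cluster led by $v$. These sets have the properties required of territories. Let $Y_v$ be the smallest cluster strictly containing $X_v$, and let $v'$ be its leader. Then $\operatorname{lev}(v')>\operatorname{lev}(v)$, and
$$\mathbf 1_{X_x}(v)-\mathbf 1_{X_x}(v')=\mathbf 1_{\{x\}}(v). \tag{5}$$
To check (5) for $x\ne v$, suppose that $X_x$ contains exactly one of $v,v'$. Then $X_x\subsetneq Y_v$. If it contains $v'$, it is led by $v'$, contradicting its maximality. If it contains $v$, it lies in $X_v$ and is led by $v$, again a contradiction.

It follows from (5) that
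$$f=f_o\mathbf 1+\sum_{v\ne o}(f_v-f_{v'})\mathbf 1_{X_v}. \tag{6}$$

**Lemma III.4.** The quantities $\|f\|_L$, $\|f\|_*$ and $\max_v\sqrt{\kappa_v}\,|f_v-f_{v'}|$ are within factors $n^{O(1)}$ of each other.

*Proof.* By (1) and Lemma II.4(iii), $\|f\|_*^2\le8Jn^{3/2}\|f\|_L^2$. By (4), $\|f\|_L^2\le2J\|f\|_*^2$.

Let $\beta$ be the largest threshold at which $Y_v$ is a component. A path of edges of weight at least $\beta$ joins $v$ to $v'$, so
$$\beta(f_v-f_{v'})^2\le2n\|f\|_L^2. \tag{7}$$
Taking $f=\psi_v$ gives $\beta\le2n\kappa_v$.

The set $X_v$ is a component of the subgraph of edges heavier than $\beta$. Let $W\supseteq X_v$ be the set reachable from it along such edges. Edges leaving $W$, and edges from $W\setminus X_v$ into $X_v$, have weight at most $\beta$. By balance, the weight entering $W$ equals the weight leaving it. Hence the weight entering $X_v$, which is $\|\mathbf 1_{X_v}\|_L^2$, is at most $n^2\beta$. Therefore
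$$\|\mathbf 1_{X_v}\|_L^2\le2n^3\kappa_v,\qquad \kappa_v=\|\mathbf 1_{X_v}\|_{C_{\operatorname{lev}(v)}}^2\le n^3\beta .$$
The first bound with (6), and the second with (7), give the remaining comparisons. ∎

**Step 3: a sweep with random paths contracts.** Suppose first that $\delta=0$. When $v$ acts in (S.2), the other nodes of $X_v$ have been emptied, so $\tau_v$ is the current $r_v$. Write $K^{-1}\tau=Q^+r$, where $r$ now denotes the initial residual. Also let $Q^-u$ be the solution $g$ of
$$g_o=0,\qquad g_v=u_v+g(v^-).$$
In (S.3), the entry $g_v$ does not change after $v$ acts. So a sweep without errors produces $g=Q^-Q^+r$.

For $v\in F_j$, define
$$\lambda_v=\sum_{i>j}\theta^{i-j}\sum_{x\in F_i}\frac{\kappa_v}{\kappa_x}\,\mathbb E\big(\varphi_x(Z_v^+)-\varphi_x(v)\big)^2 .$$
Since $\|\varphi_x\|_{C_j}^2=\kappa_x$, inequality (1) gives
$$\sum_{v\in F_j}\lambda_v\le8\sum_{i>j}\theta^{i-j}n_i=O(n_j). \tag{8}$$
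From each $v\in F_j$, sample $m_v=m(1+\lfloor\lambda_v\rfloor)$ forward walks and $m$ backward walks, all independent and stopped at $C_{j+1}$. Erase their loops and reverse the backward ones. These are the paths of the sweep.

**Lemma III.5.** If $m$ is a sufficiently large absolute constant, then for all $e$ and $u$,
$$\mathbb E|Q^+Le|^2\le4\|e\|_*^2,\qquad \mathbb E\|Q^-u\|_*^2\le4|u|^2,\qquad \mathbb E\|e-Q^-Q^+Le\|_*^2\le\tfrac1{16}\|e\|_*^2 .$$

*Proof.* After (S.2) the residual is supported on $o$, where every $\varphi_x$ vanishes. Pairing it with $\varphi_x$ gives
$$\tau_x-\varphi_x^Tr=\sum_{\operatorname{lev}(v)<\operatorname{lev}(x)}\tau_v\big(\varphi_x(v^+)-\varphi_x(v)\big).$$
Each bracket has mean zero by (2), and depends only on the walks from $v$. The factor $\tau_v$ depends only on walks from lower levels. The summands are thus orthogonal. For $u=Q^+r$ and $\bar u=K^{-1}\Phi^Tr$, we obtain
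$$\mathbb E|u-\bar u|^2=\sum_v\frac{\lambda_v}{m_v}\,\theta^{\operatorname{lev}(v)}\frac{\mathbb E\tau_v^2}{\kappa_v}\le\frac1m\mathbb E|u|^2. \tag{9}$$

Now fix any $u$. Let $g=Q^-u$, $\gamma=\nabla g$ and $t_i^2=\sum_{x\in F_i}\kappa_x\gamma_x^2$. Condition on the backward walks from levels above $j$. This fixes
$$f=\sum_{\operatorname{lev}(x)>j}\gamma_x\psi_x,$$
which equals $g$ on $C_{j+1}$ and is backward-harmonic elsewhere. For $v\in F_j$, the difference $\gamma_v-u_v=f(v^-)-f_v$ is an average of $m$ independent centered variables. By (1), Lemma II.4(ii) and (4),
$$\mathbb E\sum_{v\in F_j}\kappa_v(\gamma_v-u_v)^2\le\frac8m\mathbb E\|f\|_L^2\le\frac{16}m\,\mathbb E\Big(\sum_{i>j}t_i\Big)^2 .$$
Young's convolution inequality gives
$$\sum_j\theta^j\Big(\sum_{i>j}t_i\Big)^2\le(\sqrt\theta-1)^{-2}\sum_i\theta^it_i^2 .$$
Hence
$$\mathbb E|\gamma-u|^2\le O(1/m)\,\mathbb E|\gamma|^2. \tag{10}$$

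For large $m$, the triangle inequality turns (9) and (10) into
$$\mathbb E|u-\bar u|^2=O(1/m)|\bar u|^2,\qquad \mathbb E|\gamma-u|^2=O(1/m)|u|^2 .$$
For $r=Le$, (3) gives $|\bar u-\nabla e|\le\|e\|_*/8$. The first two claims follow. Since $Q^+$ and $Q^-$ are independent, the root mean square of $\|e-Q^-Q^+Le\|_*$ is at most $(1/8+O(m^{-1/2}))\|e\|_*$. This gives the third. ∎

**Step 4: fixing the paths and quantizing.** A *cycle* consists of $T$ sweeps with the same levels. Let $\nu(i)$ be the number of paths of the cycle that contain $i$ other than as their far end.

**Proposition III.6.** For every $\omega$ there is a cycle with $T=O(\log n)$ and
$$\sum_i\omega_i\nu(i)=O(\log^2n),\qquad \max_i\nu(i)=O(n\log n),$$
having the following property. For every $\sigma>0$ it can be run as a deterministic scheduled protocol in which node $i$ broadcasts $O((\log^2n+\nu(i))\log n)$ bits. If $\|h^*-h\|_L\le\sigma$ before the cycle, then $\|h^*-h\|_L\le\sigma/n$ after it.

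*Proof.* Sample the paths of the $T$ sweeps independently. By (8), a sweep has $O(n_j)$ paths at level $j$. So $\max_i\nu(i)=O(Tn)$, and Lemma III.2(ii) gives $\mathbb E\sum_i\omega_i\nu(i)=O(TJ)$.

Put $E_t=I-Q_t^-Q_t^+L$, acting on functions modulo constants. Consider the operators
$$Q_t^+L,\qquad Q_t^-,\qquad 4^{t-s+1}E_t\cdots E_s\qquad(1\le s\le t\le T),$$
with respect to the Hilbert norms $\|\cdot\|_*$ and $|\cdot|$. By Lemma III.5, applied to orthonormal bases, the expected sum of their squared Hilbert–Schmidt norms is $O(T^2n)$. By Markov's inequality, we can fix the paths so that all these operators have norm $O(T\sqrt n)$ and $\sum_i\omega_i\nu(i)=O(TJ)$. No randomness remains.

*Effect of the errors.* Let $e=h^*-h$ at the start of a sweep, and set
$$\Delta=\sum_v\delta_v(\mathbf 1_{\{v\}}-\mathbf 1_{\{v'\}}).$$
By (5), $\Delta(X_v)=\delta_v$. The transfers depend on the initial residual only through its sums over territories. So the perturbed transfers are the exact transfers for the residual $Le+\Delta$.

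Write $\Delta=Lf$. Then $\|f\|_L^2=\sum_v\delta_v(f_v-f_{v'})$, and Lemma III.4 gives $\|f\|_L\le n^{O(1)}\zeta$. Also $|\delta'|\le n^{O(1)}\zeta$. The sweep produces
$$g=Q^-\big(Q^+L(e+f)+\delta'\big). \tag{11}$$
Thus the errors satisfy $e_t=E_te_{t-1}+\xi_t$ with $\|\xi_t\|_*\le(Tn)^{O(1)}\zeta$. For an absolute constant $a$, it follows that
$$\|e_t\|_L\le(Tn)^a(4^{-t}\sigma+\zeta).$$
Choose $T=O(\log n)$ with $(Tn)^a4^{-T}\le1/(2n)$, and let $\zeta=\sigma/(2n(Tn)^a)$. Then $\|e_T\|_L\le\sigma/n$.

By (5), $\eta_v=g_v-g_{v'}$ for the final $g$. Since $\sigma/\zeta=n^{O(1)}$, the operator bounds, (11) and Lemma III.4 give
$$|\tau_v|\le n^{O(1)}\zeta\sqrt{\kappa_v},\qquad |\eta_v|\le n^{O(1)}\zeta/\sqrt{\kappa_v}. \tag{12}$$
These bounds hold for all admissible errors. In particular, by setting the current and later errors to zero, they bound each exact sum about to be computed.

*Messages.* Each sum in (S.2) or (S.3) has $O(n)$ terms held at different nodes. The terms may be large, but by (12) their total is at most $n^{O(1)}$ times the permitted error.

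Take as unit the permitted error divided by the number of terms. Round each term to an integer number of units, and transmit and add these integers modulo a sufficiently large integer of size $n^{O(1)}$. The residue of least absolute value is then the sum of the rounded terms. By induction, all errors are admissible. Each result has $O(\log n)$ bits and can be forwarded exactly.

The sum $r(X_v)$ is collected along a tree in $X_v$ directed toward $v$. The number $\eta_v$ is distributed along a tree in $X_v$ directed away from $v$. Together these cost each node at most $2J$ messages per sweep.

Every node broadcasts all its increments $\eta_v$, so its out-neighbors know its entries of $g$ and $h$ exactly. Hence (S.1) requires no communication. For the same reason, the far end of a backward path need not speak, because the next node can form its message. The far end of a forward path only listens. Paths therefore cost node $i$ at most $\nu(i)$ messages. ∎

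**Step 5: spreading the load.** Run $q=\lceil\ell/\log n\rceil$ cycles, with $\sigma=1,n^{-1},n^{-2},\dots$. This gives (a). Statement (c) holds because each node broadcasts its increments.

For (b), let $\Lambda=O(\log^2n)$ be the bound on $\sum_i\omega_i\nu(i)$. Let $\nu^t$ belong to cycle $t$, and put $x^t=\sum_{s\le t}(\nu^s-\Lambda\mathbf 1)$. For cycle $t+1$, choose $\omega$ proportional to $x_+^t$, or arbitrarily if $x_+^t=0$. These choices do not depend on $b$. We have $\langle x_+^t,\nu^{t+1}-\Lambda\mathbf 1\rangle\le0$, so
$$\|x_+^{t+1}\|_2^2\le\|x_+^t+\nu^{t+1}-\Lambda\mathbf 1\|_2^2\le\|x_+^t\|_2^2+O(n^3\log^2n).$$
Consequently, for every node $i$,
$$\sum_{t\le q}\nu^t(i)\le q\Lambda+O(\sqrt q\,n^{3/2}\log n)=O(q\log^2n+n^3).$$
The load is $O(q\log^3n+n^3\log n)$, which proves (b). ∎

## IV. Distributed One-Bit Average Consensus

We return to Definition II.1, on an unknown digraph with $N$ nodes.

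A partition of the agents into classes $1,\dots,n$ is *equitable* if there are numbers $D_c$ and $M_{cc'}$ such that every agent of class $c$ has out-degree $D_c$ and exactly $M_{cc'}$ in-neighbors of class $c'$. Put $H=\operatorname{diag}(D)-M$.

Counting the edges that leave the agents of each class shows that the vector of class sizes is in the left kernel of $H$; this observation underlies [8]. Since $M$ is irreducible, the Perron–Frobenius theorem shows that both kernels of $H$ are lines spanned by positive vectors. Let $p$ and $w$ be the primitive positive integer vectors with
$$p^TH=0,\qquad Hw=0 .$$
Then $p$ is proportional to the class sizes and $P:=\sum_cp_c\le N$. By Cramer's rule, $w_c\le(2N)^N$.

The matrix
$$L=\operatorname{diag}(p)\,H\operatorname{diag}(w)$$
is the Laplacian of balanced integer weights on the *quotient digraph*. Its nodes are the classes, and it has an edge $(c',c)$ when $c\ne c'$ and $M_{cc'}>0$.

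Agents who know the partition can *simulate* a scheduled protocol on the quotient. Each agent plays the role of its class, and takes the bits of class $c'$ from its first incoming link of that class. If the inputs are constant on classes, then by induction every agent behaves exactly as its class does.

Let $U$ be a guessed upper bound on $N$, and let $\ell=U^3$. A *trial* on integer inputs $0\le x_i<2^\ell$ simulates the following protocol.

1. Compute $\Sigma=\sum_cp_cx_c$ along a tree directed toward class 1. Flood the result, with every class broadcasting it.
2. Apply Theorem III.1, after rescaling, to $b_c=p_c(x_c-\Sigma/P)$, with accuracy sufficient for $\|b-Lh\|_\infty<U^{-2}$. Set $z_c=w_ch_c$. If $n=1$, set $z=0$.

Whatever the inputs, agent $i$ ends with an integer $\Sigma_i$ and a number $z_i$. By Theorem III.1(c), its out-neighbors can read both from its broadcasts. The agent *accepts* if $\Sigma_j=\Sigma_i$ for all $j\in\mathcal N_i^-$ and
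$$\Big|x_i-\frac{\Sigma_i}P-d_i^+z_i+\sum_{j\in\mathcal N_i^-}z_j\Big|<U^{-2}. \tag{13}$$
For each possible $(D,M,U)$, one such protocol is fixed in advance as part of the common rule.

> **Algorithm 2: One-bit average consensus and weight-balancing**
>
> For $U=2,4,8,\dots$, run the following *epoch* from scratch, and stop it after exactly $U^{12}$ iterations.
>
> **(S.1)** Compute an equitable partition, starting from equal labels. Give each edge $(j,i)$ the weight $w_c$, where $c$ is the class of $j$.
>
> **(S.2)** Each agent expands $(y_i(0)+2^U)/2^{U+1}$ in base $2^\ell$, using $0$ instead if this number is outside $[0,1)$. The digits are grouped into *batches* of $U^5$.
>
> **(S.3)** Run one trial for each digit of the current batch. If every agent accepts every trial, record the values $\Sigma/P$ and pass to the next batch. Otherwise, recompute the partition, using the old class and the current batch as label. Repeat (S.3).
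>
> **(S.4)** When the epoch ends, output the weights from (S.1). Form $y_i$ from the recorded digit averages by undoing the scaling in (S.2).

Outputs are held constant between the ends of epochs. When $U<N$, an instruction may be impossible to execute. The agent then broadcasts zeros for the rest of the epoch and keeps its previous outputs.

**Theorem IV.1.** There are absolute constants $c_1,c_2>0$ such that Algorithm 2, an anonymous one-bit algorithm, has the following properties on every strongly connected digraph with $N\ge2$ nodes and for all real initial values.

(a) *Exact weight-balancing:* for $k\ge c_1N^{12}$, the weights are fixed positive integers and are balanced.

(b) *Convergence rate:* for $k\ge c_1\big(N+\log(1+\|y(0)\|_\infty)\big)^{12}$,
$$\max_i|y_i(k)-\bar y|\le2^{-c_2k/\log^2N}.$$

For inputs in $[0,1]$, accuracy $\varepsilon$ is thus reached in $O(N^{12}+\log^2N\cdot\log(1/\varepsilon))$ iterations. Statement (a) is a by-product of the known quotient method. The new content is (b).

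### A. Proof of Theorem IV.1

Consider an epoch with $U\ge N$. The first lemma is the usual color refinement, carried out with one-bit messages.

**Lemma IV.2.** From labels of $B$ bits, the agents can compute in $O(U^2B+U^5)$ iterations an equitable partition that separates different labels. Each agent learns $D$, $M$, its own class, and the class on each incoming link. The partition does not depend on $U$.

*Proof.* A global OR takes $U$ iterations by flooding. One OR tests whether any label remains unlisted, and one further OR per bit finds the largest such label. So all agents learn the sorted list of distinct labels in $O(U^2(B+1))$ iterations.

Each agent takes its rank as its color and broadcasts it. It then forms a new label of $O(U\log U)$ bits from its color, its out-degree, and its number of in-neighbors of each color. Repeat until the number of colors stops growing, which takes at most $N$ repetitions. The partition is then equitable, and the last list contains $D$ and $M$. All agents see the same lists, so they remain synchronized. ∎

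**Proof of statement (a).** An agent of class $c$ has in-flow $\sum_{c'}M_{cc'}w_{c'}=D_cw_c$, which is its out-flow. The partition in (S.1), and hence the weights, are the same in all epochs with $U\ge N$. The first such epoch ends within $O(N^{12})$ iterations. ∎

**Proof of statement (b).** We first show that trials are reliable.

**Lemma IV.3.** The protocol of a trial has load $O(U^3\log^2N)$. If $x$ is constant on classes, all agents accept. For arbitrary $x$, if all agents accept, then $\Sigma_i/P$ is the exact average $\bar x$ for every $i$.

*Proof.* Suppose $x$ is constant on classes. Then $\Sigma/P=\bar x$, so $b$ has sum zero and $\|b\|_1\le U2^\ell$. The case $n=1$ is immediate.

For $n\ge2$, the weights of $L$ lie between $1$ and $2^{O(U\log U)}$. Hence, for every $f$,
$$\max f-\min f\le\sqrt{2U}\,\|f\|_L,\qquad \|Lf\|_\infty\le2^{O(U\log U)}\|f\|_L .$$
From $\|h^*\|_L^2=b^Th^*$ we get $\|h^*\|_L\le\sqrt{2U}\,U2^\ell$. So $\ell+O(U\log U)$ bits of accuracy suffice, and Theorem III.1(b) gives the stated load. The computation of $\Sigma$ adds $O(\ell)$. The left side of (13) equals $|b_c-(Lh)_c|/p_c$, so all agents accept.

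Now let $x$ be arbitrary, and suppose all agents accept. By strong connectivity the $\Sigma_i$ have a common value $\Sigma$. Average the expression inside (13) over $i$. Each $z_j$ appears in the sums of exactly $d_j^+$ agents, so the $z$-terms cancel and $|\bar x-\Sigma/P|<U^{-2}$. Both numbers are fractions with denominator at most $U$. They are therefore equal. ∎

The trials of a batch are pipelined. Let $\lambda$ be the load of one trial, so that it has at most $n\lambda=O(U^5)$ steps. Divide time into frames of $\lambda$ iterations, and perform step $t$ of trial $s$ in frame $s+t$. The steps performed in one frame have distinct indices $t$, so each agent has at most $\lambda$ bits to send. It sends them in order of $s$.

Including the global OR that detects a rejection, a batch takes
$$\lambda(U^5+n\lambda)+U=O(U^8\log^2N)$$
iterations. An accepted batch gives the exact average of $U^8$ further binary digits.

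By Lemma IV.3, a rejected batch is not constant on classes, so the next partition has more classes. There are thus fewer than $N$ rejections in the epoch. Each costs $O(U^{10})$ iterations by Lemma IV.2. Rejections and (S.1) together take $O(U^{11})$ iterations.

For $U$ above an absolute constant, the epoch therefore averages the first $B=\Omega(U^{12}/\log^2N)$ binary digits exactly. If also $2^U>\|y(0)\|_\infty$, its outputs have error at most
$$2^{U+1-B}=2^{-\Omega(U^{12}/\log^2N)} .$$
At iteration $k$, the last completed epoch has $U^{12}\ge2^{-13}k$. For large enough $c_1$, the assumption on $k$ ensures all the conditions imposed on $U$. This proves (b). ∎

## V. Fundamental Limits

The worst-case exponent cannot exceed one.

**Proposition V.1.** On a directed ring, for every deterministic one-bit algorithm and every $k$, some input in $[0,1]^N$ gives an error of at least $2^{-k-2}$ at iteration $k$.

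*Proof.* Fix $y_1(0)=0$. Agent 1 has received $k$ bits, so its estimate takes at most $2^k$ values. The average can be any point of $[0,1/2]$, and some such point is at distance at least $2^{-k-2}$ from all these values. ∎

The next result explains why a Laplacian system appears. In any accurate anonymous algorithm, the broadcasts of two agents, together with the average, determine a potential difference in such a system. Let $H$ and $w$ be as in Section IV, for the partition of $\mathcal G$ into singletons.

**Proposition V.2.** For every strongly connected $\mathcal G$ and nodes $u\ne o$, there are constants $N'$ and $\Gamma$ with the following property. Suppose an anonymous one-bit algorithm has error at most $\varepsilon$ at iteration $k$, on all strongly connected digraphs with at most $N'$ nodes and all inputs in $[0,1]$. Let $x,x'\in[0,1]^N$ be inputs on $\mathcal G$ that produce the same first $k$ bits at $u$, and the same first $k$ bits at $o$. If $Hz=x-\bar x\mathbf 1$ and $Hz'=x'-\bar x'\mathbf 1$, then
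$$\Big|\frac{z_u-z_u'}{w_u}-\frac{z_o-z_o'}{w_o}\Big|\le\Gamma\big(\varepsilon+|\bar x-\bar x'|\big).$$

*Proof.* We use a lifting argument in the style of [6], [7]. Let $\varphi_i$ be the probability that the simple random walk from $i$, following the edges, meets $u$ before $o$. Then
$$d_j^+\varphi_j=\sum_{i\in\mathcal N_j^+}\varphi_i\qquad(j\ne u,o). \tag{14}$$
Choose an integer $q\ge1$ with $q\varphi$ integral, and let $N'=qN$. Make $q$ copies of each node $i$. Of these, $q\varphi_i$ are of the first type and have input $x_i$. The others are of the second type and have input $x_i'$.

For each edge $(j,i)$, give every copy of $i$ one link from a copy of $j$, with the original link number. Require the two types to agree unless $j\in\{u,o\}$. By (14), this can be done so that every copy of $j$ has out-degree $d_j^+$. By induction, each copy reproduces the first $k$ iterations of its original under $x$ or $x'$, according to its type.

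Weight $w_j$ on the edges leaving copies of $j$ balances the new digraph. It is therefore a disjoint union of strongly connected digraphs. In each component, the average is within $2\varepsilon$ of $\bar x$ or of $\bar x'$. The average over all copies is $\bar x'+\varphi^T(x-x')/N$. Hence $|\varphi^T(x-x')|\le N(2\varepsilon+|\bar x-\bar x'|)$, and
$$|\varphi^TH(z-z')|\le2N\big(\varepsilon+|\bar x-\bar x'|\big).$$
By (14), $H^T\varphi$ is supported on $\{u,o\}$. It is orthogonal to $w$, and it is positive at $u$ by strong connectivity. So it is a positive multiple of $\mathbf 1_{\{u\}}/w_u-\mathbf 1_{\{o\}}/w_o$, and the claim follows. ∎

## VI. Conclusions

For deterministic anonymous agents using one-bit simplex broadcasts on fixed strongly connected digraphs, the best worst-case exponent of average consensus lies between $\Omega(1/\log^2N)$ and $1$. Imbalance, slow mixing and large diameter cost at most a polynomial transient and a squared logarithmic factor in the rate. The result rests on a Laplacian solver whose communication per node is independent of the weights.

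Three questions remain open: whether a constant exponent is possible, how short the transient can be, and whether the same rate can be achieved with polynomial local computation.
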